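# A Semidefinite Inclusion Interval for Pareto H-Eigenvalues and Its Conditional Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far row-sum inclusion intervals for Pareto H-eigenvalues can be shortened in polynomial time. For symmetric tensors of fixed order $m\ge3$, we give a semidefinite interval that multiplies each absolute Gershgorin radius by $\kappa_m=\frac{m-2}{2(m-1)}$, up to an arbitrarily small error and a dimension-free multiple of the Pareto radius of the off-diagonal part. Under the Small-Set Expansion Hypothesis, in its version for sets of volume at most $\delta$, no polynomial-time interval is better in the worst case, and $\kappa_m$ is optimal. For $m=3$, the optimality of $\kappa_3=1/4$ needs only $\mathrm P\ne\mathrm{NP}$. For nonsymmetric tensors, no factor below $1$ is possible unless $\mathrm P=\mathrm{NP}$. Under the same assumptions we obtain thresholds for tests of strict copositivity.

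**Key words:** *tensor eigenvalue complementarity, Pareto H-eigenvalues, inclusion intervals, strict copositivity, hardness of approximation*

**Mathematics Subject Classification:** *15A18, 15A69, 68Q17, 90C22, 90C33*

## 1 Introduction

Fix $m\ge3$, and let $N=\{1,\dots,n\}$ with $n\ge2$. A real number $\lambda$ is a Pareto H-eigenvalue of $\mathcal A=(a_{i_1\cdots i_m})\in\mathbb R^{[m,n]}$ if some $x\ne0$ satisfies
$$0\le x\perp \lambda x^{[m-1]}-\mathcal Ax^{m-1}\ge0,$$
where $(\mathcal Ax^{m-1})_i=\sum a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$ and $x^{[p]}=(x_i^p)_i$. Let $\sigma(\mathcal A)$ be the set of these numbers. The notion is due to Ling, He and Qi [12] and to Song and Qi [23]. The latter use the opposite inequality, which gives the set $-\sigma(-\mathcal A)$. Both sets lie in
$$H(\mathcal A)=\{\mathcal Ax^m:\ x\ge0,\ \|x\|_m=1\}.$$
For symmetric $\mathcal A$, this is the shortest interval containing both, and its left endpoint decides strict copositivity.

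The endpoints are NP-hard to compute [12], so one looks for computable enclosures. Xu and Huang [25] obtained such sets from the sums of the positive and of the negative entries in each row. Wang, Wang and Hou [24] gave a two-row set $Q(\mathcal A)$ and sets $M^S(\mathcal A)$ depending on a partition of $N$, and derived copositivity tests from them. Recent results of this kind concern matrices [21] and Pareto Z-eigenvalues [22]. Row sums, however, miss cancellation between entries.

**Example 1.1.** Let $\mathcal A\in\mathbb R^{[3,6]}$ be the symmetric tensor with
$$\mathcal Ax^3=6(x_1-x_4)(x_2-x_5)(x_3-x_6).$$
Each row has four entries $1$ and four entries $-1$, and $Q(\mathcal A)=[-4,4]$. The arithmetic-geometric mean inequality gives $H(\mathcal A)=[-2,2]$.

We ask how much cancellation any polynomial-time method can detect. Write $d_i=a_{i\cdots i}$, and let $\mathcal A^\circ$ be the off-diagonal part of $\mathcal A$. Let $r_i$ be the absolute sum of row $i$ of $\mathcal A^\circ$, and put
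$$r(\mathcal A)=\max_ir_i,\qquad \rho(\mathcal A)=\max\{|\lambda|:\lambda\in H(\mathcal A^\circ)\},\qquad \kappa_m=\frac{m-2}{2(m-1)}.$$
The Pareto radius $\rho(\mathcal A)$ is at most the length of $H(\mathcal A)$, since every $d_i$ lies in $H(\mathcal A)$. Strong cancellation means $\rho(\mathcal A)\ll r(\mathcal A)$. We prove three results.

1. For symmetric $\mathcal A$, we compute in polynomial time an interval containing $H(\mathcal A)$. Up to an error $\varepsilon r(\mathcal A)$, it lies in the convex hull of $M^S(\mathcal A)$ for every $S$, and in
$$\Big[\min_i(d_i-\kappa_mr_i)-C_m\rho(\mathcal A),\ \max_i(d_i+\kappa_mr_i)+C_m\rho(\mathcal A)\Big].\tag{1.1}$$
The constant $C_m$ is large but does not depend on $n$ (Theorems 3.2 and 3.3).
2. Under the Small-Set Expansion Hypothesis in the form of Hypothesis 2.7, every overestimate made by our relaxation is also made, on some comparable tensor, by every polynomial-time method. In particular $\kappa_m$ cannot be lowered, whatever constant replaces $C_m$. If only $\mathrm P\ne\mathrm{NP}$ is assumed, it cannot be lowered below $1/4=\kappa_3$ (Theorems 4.4 and 4.5, Corollary 4.6).
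3. For nonsymmetric tensors, no factor below $1$ is possible unless $\mathrm P=\mathrm{NP}$ (Theorem 4.7).

Earlier approximation results are multiplicative. The algorithms of Hou and So [10] for forms on $\ell_p$-balls lose a power of $n$. For even $m$, the hardness of matrix $m$-norms [3] excludes constant-factor approximation of the largest H-eigenvalue. These results do not determine how much of the row-sum radius can be removed.

Our relaxation, and the idea of turning its gaps into hardness, come from Raghavendra's theory of constraint satisfaction [17]. That theory treats bounded variables, whereas a unit vector in $\ell_m$ may be concentrated on very few coordinates. The closest result under the Small-Set Expansion Hypothesis that we know is due to Ghoshal and Lee [6]. It concerns Boolean problems with a cardinality constraint, and it loses constant and logarithmic factors. Our reduction uses permuted tuples of vertices, as in [18, 19]. An influence estimate valid for unbounded functions makes it lossless.

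Section 2 collects the tools. Section 3 constructs the interval, Section 4 proves the lower bounds, and Section 5 treats strict copositivity.

## 2 Preliminary

Let $E$ be the set of nonconstant tuples $e\in N^m$, and write $x^e=x_{e_1}\cdots x_{e_m}$. With $[a]_\pm=\max\{\pm a,0\}$, put
$$r_i(\mathcal A)_\pm=\sum_{e\in E,\ e_1=i}[a_e]_\pm ,$$
so that $r_i=r_i(\mathcal A)_++r_i(\mathcal A)_-$. For an interval $I$, we write $I\pm t$ for $I+[-t,t]$. Norms of functions on probability spaces are expectation norms. Inputs to algorithms are rational.

**Definition 2.1.** An *inclusion rule* is a polynomial-time algorithm that maps each symmetric tensor $\mathcal A$ of order $m$ to an interval $J(\mathcal A)\supseteq H(\mathcal A)$ with rational endpoints.

**Lemma 2.2** ([23]). *If $\mathcal A$ is symmetric, then $\max H(\mathcal A)=\max\sigma(\mathcal A)$ and $\min H(\mathcal A)=-\max\sigma(-\mathcal A)$.*

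Thus every polynomial-time enclosure of $\sigma(\cdot)$, applied to $\mathcal A$ and $-\mathcal A$, gives an inclusion rule.

**Lemma 2.3** (Theorem 3.2 of [24]). *Let $\emptyset\ne S\subsetneq N$. Then $\sigma(\mathcal A)\subseteq M^S(\mathcal A)$, where $M^S(\mathcal A)$ is the union, over $i,j$ on opposite sides of the partition $(S,N\setminus S)$, of the sets*
$$\{z:\ |z-d_i|(|z-d_j|-R_j'')\le R_iR_j'\}.$$
*Here $R_i=\max\{r_i(\mathcal A)_+,r_i(\mathcal A)_-\}$. The number $R_j'$ is formed in the same way from the entries of row $j$ whose last $m-1$ indices are all on the side of $i$, and $R_j''$ from its other off-diagonal entries.*

**Lemma 2.4.** *For $y\in\mathbb R^m_+$, let $\alpha$ and $g$ be the arithmetic and geometric means of its entries, and let $q$ be the mean of $\sqrt{y_ky_l}$ over $k\ne l$. Then*
$$q-2\kappa_m\alpha\le g\le q.$$

*Proof.* The right inequality is the arithmetic-geometric mean inequality. Kober's inequality [11] states that
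$$\alpha-g\le\frac1m\sum_{k<l}(\sqrt{y_k}-\sqrt{y_l})^2=(m-1)(\alpha-q).$$
Hence $(m-1)q\le(m-2)\alpha+g\le(m-2)\alpha+(m-1)g$. □

**Lemma 2.5** (Grothendieck's inequality; see [1]). *Suppose $|y^\top Wy'|\le b$ whenever $\|y\|_\infty,\|y'\|_\infty\le1$. Then $|\sum W_{ij}X_{ij}|\le2b\max_iX_{ii}$ for every positive semidefinite $X$.*

Let $\Sigma$ be a finite probability space and $0<\theta<1$. For functions on $\Sigma^R$, let $T$ be the averaging operator that resamples each coordinate independently with probability $\theta$. Let $D_lF$ be $F$ minus its average over coordinate $l$. The operator $T$ multiplies the degree $k$ part of the orthogonal expansion by $(1-\theta)^k$. Since $k(1-\theta)^{2k}\le1/\theta$,
$$\sum_l\|D_lTp\|_2^2\le\theta^{-1}\|p\|_2^2.\tag{2.1}$$

**Lemma 2.6.** (i) (Hypercontractivity; see [4].) *There is $m'>m$, independent of $R$, such that $\|Tp\|_{m'}\le\|p\|_m$ for all $p$.*

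(ii) (Invariance principle [13, 14].) *Let $\xi$ be a finitely supported random vector, and let $g$ be Gaussian with the same mean and covariance. Let $\Psi:\mathbb R^k\to\mathbb R$ be bounded and Lipschitz, $d\ge1$ and $\varepsilon>0$. There is $\tau>0$, independent of $R$, with the following property. Let $P_1,\dots,P_k$ be polynomials of degree at most $d$ in independent copies $\xi^1,\dots,\xi^R$, affine in each copy, with $\|P_j\|_2\le1$ and $\|D_lP_j\|_2\le\tau$ for all $j,l$. Then replacing the $\xi^l$ by independent copies of $g$ changes $\mathbb E\Psi(P_1,\dots,P_k)$ by at most $\varepsilon$.*

For a regular graph $G$ on $V$, we also write $G$ for its random walk operator. Put $\operatorname{vol}S=|S|/|V|$. Let $\Phi_G(\delta)$ be the minimum, over nonempty $S$ with $\operatorname{vol}S\le\delta$, of the probability that one step from a random vertex of $S$ leaves $S$.

**Hypothesis 2.7** (Small-Set Expansion). For every $\eta>0$ there is $\delta>0$ such that no polynomial-time algorithm distinguishes $\Phi_G(\delta)\le\eta$ from $\Phi_G(\delta)\ge1-\eta$.

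The hypothesis originates in [18]. We use the profile over sets of volume *at most* $\delta$, as in [2]. A version with volume exactly $\delta$ is also common (see [9] for the two profiles), and we do not claim our results under that version.

## 3 A Semidefinite Pareto H-Eigenvalue Inclusion Interval

We replace the vector $x$ by local distributions of its coordinates.

**Definition 3.1.** Let $K\ge1$ be an integer and $\Sigma=\{0,1/K,\dots,1\}$. A *pseudo-distribution* assigns to every $e\in N^m$ a probability distribution $\mu_e$ of $\Sigma$-valued variables $h_i$, one for each distinct index $i$ in $e$. We require that:

(i) the law of $(h_i,h_j)$ is the same for all $e$ containing $i$ and $j$, where $i=j$ is allowed;

(ii) the matrix $Y_{(i,s),(j,t)}=\Pr[h_i=s,\ h_j=t]$ is positive semidefinite;

(iii) $\sum_i\mathbb Eh_i^m=1$.

Its *value* on a tensor $\mathcal A$ is $\sum_{e\in N^m}a_e\mathbb E_{\mu_e}h^e$. The values form a compact interval $I_K(\mathcal A)$. We write $\mu_i$ for the law of $h_i$.

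Take independent $h_i$ with full support and $\mathbb Eh_i^m=1/n$. The kernel of the resulting $Y$ contains only vectors forced by the linear constraints. So this is a strictly feasible point relative to those constraints. In particular, pseudo-distributions with positive rational probabilities are dense.

**Theorem 3.2.** *Let $\mathcal A$ be symmetric, with diagonal part $\mathcal D$.*

(i) $H(\mathcal A)\subseteq I_K(\mathcal A)\pm mn\,r(\mathcal A)/K$.

(ii) *For every nonempty proper $S\subset N$,*
$$I_K(\mathcal A)\subseteq\big[\min H(\mathcal D-[\mathcal A^\circ]_-),\ \max H(\mathcal D+[\mathcal A^\circ]_+)\big]\subseteq\operatorname{conv}M^S(\mathcal A).$$

(iii) *For rational $\varepsilon>0$ there is an inclusion rule $J_\varepsilon$ with $J_\varepsilon(\mathcal A)\subseteq I_K(\mathcal A)\pm\varepsilon r(\mathcal A)$, where $K=\lceil2mn/\varepsilon\rceil$. Its running time is polynomial in the input length and $1/\varepsilon$.*

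*Proof.* (i) Let $x\ge0$ and $\|x\|_m=1$. Round each $x_i$ independently to one of its two neighbouring grid points $h_i$, so that $\mathbb Eh_i^m=x_i^m$. This gives a pseudo-distribution with the same diagonal contribution as $x$. Moreover $|h^e-x^e|\le m/K$ and $\sum_{e\in E}|a_e|\le n\,r(\mathcal A)$.

(ii) Given a pseudo-distribution, put $x_i=(\mathbb Eh_i^m)^{1/m}$. Hölder's inequality gives
$$0\le\mathbb E_{\mu_e}h^e\le x^e,\tag{3.1}$$
which proves the first inclusion. By Lemmas 2.2 and 2.3, $\max H(\mathcal D+[\mathcal A^\circ]_+)$ belongs to $M^S(\mathcal D+[\mathcal A^\circ]_+)$. This set lies in $M^S(\mathcal A)$, because the sets in Lemma 2.3 grow with $R_i,R_j',R_j''$. For the left endpoint, use $M^S(-\mathcal A)=-M^S(\mathcal A)$.

(iii) The case $r(\mathcal A)=0$ is trivial. Otherwise, the endpoints of $I_K(\mathcal A)$ are values of bounded semidefinite programs with at most $(n(K+1))^m$ variables. The strictly feasible point above can be chosen with probabilities bounded below by an inverse polynomial. The ellipsoid method [7] therefore finds both endpoints within $\varepsilon r(\mathcal A)/4$ in polynomial time. Move each outward by $3\varepsilon r(\mathcal A)/4$ and apply (i). □

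Lemma 2.4 approximates a monomial by a quadratic expression. The resulting quadratic form need not be small when $\rho(\mathcal A)$ is small. The next proof shows that it is small on each set of indices of comparable mass, and that this suffices.

**Theorem 3.3.** *For every symmetric $\mathcal A$ and every $K$, the interval $I_K(\mathcal A)$ lies in (1.1), with $C_m=30(96m^2)^m$.*

*Proof.* Fix a pseudo-distribution, and abbreviate $\kappa=\kappa_m$ and $\rho=\rho(\mathcal A)$. The matrix $X_{ij}=\mathbb E(h_ih_j)^{m/2}$ is positive semidefinite. Its diagonal entries $p_i$ sum to $1$. For $e\in E$ put
$$t_e=\mathbb E_{\mu_e}h^e,\qquad\alpha_e=\frac1m\sum_kp_{e_k},\qquad q_e=\frac1{m(m-1)}\sum_{k\ne l}X_{e_ke_l}.$$
Lemma 2.4 with $y_k=h_{e_k}^m$ gives
$$|t_e-(q_e-\kappa\alpha_e)|\le\kappa\alpha_e.\tag{3.2}$$

Let $\Delta_e=\max_k\log p_{e_k}-\min_k\log p_{e_k}$, with $\Delta_e=\infty$ if some $p_{e_k}$ vanishes. Put $\ell=m\log(4m)$. If $\Delta_e\ge\ell$, then (3.1) yields
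$$0\le t_e\le m\exp(-\ell/m)\,\alpha_e=\alpha_e/4\le\kappa\alpha_e.\tag{3.3}$$
The weight
$$\varphi_e=2[1-\Delta_e/(2\ell)]_+-[1-\Delta_e/\ell]_+$$
lies in $[0,1]$ and equals $1$ for $\Delta_e\le\ell$. A convex combination of (3.2) and (3.3) thus gives $|t_e-\varphi_e(q_e-\kappa\alpha_e)|\le\kappa\alpha_e$ for all $e\in E$. By symmetry, $\sum_{e\in E}|a_e|\alpha_e=\sum_ir_ip_i$. Hence
$$\Big|\sum_{e\in E}a_et_e\Big|\le\kappa\sum_ir_ip_i+2|Z_{2\ell}|+|Z_\ell|,\qquad Z_b=\sum_{e\in E}a_e[1-\Delta_e/b]_+(q_e-\kappa\alpha_e).\tag{3.4}$$

To bound $Z_b$, cut the real line into intervals of length $b$ with a uniformly random offset. Partition $\{i:p_i>0\}$ according to the interval containing $\log p_i$. The indices of $e$ fall in one block with probability $[1-\Delta_e/b]_+$. By symmetry again,
$$Z_b=\mathbb E\sum_{\text{blocks }U}\ \sum_{i,j\in U}W^U_{ij}(X_{ij}-\kappa p_i),\qquad W^U_{ij}=\sum_{e\in E\cap U^m,\ e_1=i,\ e_2=j}a_e .$$

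View $\mathcal A^\circ$ as a multilinear form. For $x_1,\dots,x_m\in[0,1]^U$, polarization gives
$$|\mathcal A^\circ(x_1,\dots,x_m)|=\frac1{m!}\Big|\sum_{P\subseteq\{1,\dots,m\}}(-1)^{m-|P|}\mathcal A^\circ\Big(\sum_{k\in P}x_k\Big)^m\Big|\le\frac{2^mm^m}{m!}\rho|U|\le6^m\rho|U|.$$
We have $y^\top W^Uy'=\mathcal A^\circ(y,y',1_U,\dots,1_U)$. Splitting $y,y'\in[-1,1]^U$ into positive and negative parts bounds its modulus by $4\cdot6^m\rho|U|$. By Lemma 2.5 and $\kappa\le1/2$, the contribution of $U$ has modulus at most
$$10\cdot6^m\rho\,|U|\max_{i\in U}p_i\le10\cdot6^m\exp(b)\,\rho\sum_{i\in U}p_i .$$
Since $\exp(2\ell)=(16m^2)^m$, we get $|Z_b|\le10(96m^2)^m\rho$ for $b\le2\ell$. By (3.4), the value differs from $\sum_id_ip_i$ by at most $\kappa\sum_ir_ip_i+C_m\rho$. □

**Example 3.4.** In Example 1.1, summing the entries over the third index gives zero. Therefore $\sum_{e\in E}a_e(q_e-\kappa_3\alpha_e)=0$. Since $r_i=8$, inequality (3.2) gives $I_K(\mathcal A)\subseteq[-2,2]=H(\mathcal A)$. In contrast, Theorem 3.2(ii) and the all-ones vector show that $\operatorname{conv}M^S(\mathcal A)\supseteq[-4,4]$ for every $S$.

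## 4 Optimality of the Inclusion Interval

Throughout this section $\mathcal A_0=(a_e)\in\mathbb R^{[m,n]}$ is a fixed rational tensor, not necessarily symmetric, with diagonal entries $d_i$. Put
$$\bar r_i(\mathcal A_0)_\pm=\frac1m\sum_{e\in E}[a_e]_\pm\,|\{k:e_k=i\}|.$$
For symmetric $\mathcal A_0$ these are the usual row sums. A symmetric tensor $\mathcal A$ is *modelled on* $\mathcal A_0$ if for each of its indices $j$ there is $i\in N$ such that its $j$th diagonal entry is $d_i$ and $r_j(\mathcal A)_\pm\le\bar r_i(\mathcal A_0)_\pm$.

**Lemma 4.1.** *Let $\Omega_1,\dots,\Omega_n$ be finite probability spaces whose point masses are positive multiples of $1/q$. For $e\in E$ with $a_e\neq0$, let $\mathbb P_e$ be a rational coupling of $\Omega_{e_1},\dots,\Omega_{e_m}$. For functions $x_i:\Omega_i\to\mathbb R_+$ put*
$$\Lambda(x)=\sum_id_i\|x_i\|_m^m+\sum_{e\in E}a_e\,\mathbb E_{\mathbb P_e}\prod_kx_{e_k}(\omega_k).$$
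*In time polynomial in $q$ and the length of these data, one can construct a tensor $\mathcal A$ modelled on $\mathcal A_0$ with*
$$H(\mathcal A)=\Big\{\Lambda(x):\ x\ge0,\ \sum_i\|x_i\|_m^m=1\Big\}.$$

*Proof.* The right side is an interval containing every $d_i$. Split each point into copies of mass $1/q$, and let each component of $\mathbb P_e$ choose a copy independently and uniformly. If $\bar x$ denotes the average of $x$ over copies, the new form is
$$\Lambda(\bar x)+\sum_id_i(\|x_i\|_m^m-\|\bar x_i\|_m^m).$$
The differences are nonnegative, so the range is unchanged.

The new form, multiplied by $q$, belongs to a tensor of dimension $nq$ with diagonal entries $d_i$ and off-diagonal entries $qa_e\mathbb P_e(\omega_1,\dots,\omega_m)$. The marginals are uniform, so its numbers $\bar r_\pm$ equal those of $\mathcal A_0$. Let $\mathcal A$ be its symmetrization. By convexity of $[\cdot]_\pm$, symmetrization does not increase $\bar r_\pm$. □

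The next lemma is a homogeneous version of Raghavendra's rounding argument [17].

**Lemma 4.2.** *Fix $\theta\in(0,1)$, $\varepsilon>0$ and a pseudo-distribution with positive probabilities. Let $\lambda=\max H(\mathcal A_0)$. There is $C$, independent of $R$, such that for all $p_i:(\Sigma,\mu_i)^R\to\mathbb R_+$ and $F_i=Tp_i$,*
$$\sum_{e\in E}a_e\,\mathbb E_{\mu_e^{\otimes R}}\prod_kF_{e_k}(h_{e_k})\le\sum_i(\lambda-d_i+\varepsilon)\|p_i\|_m^m+C\sum_{i,l}\|D_lF_i\|_2^m .$$

*Proof.* Normalize $\sum_i\|p_i\|_m^m=1$. The left side is at most $a=\sum_{e\in E}|a_e|$, and $\lambda\ge d_i$. We shall choose $\tau>0$ and take $C=a\tau^{-m}$. It then suffices to treat the case in which all $\|D_lF_i\|_2\le\tau$.

Let $\xi_i=(1[h_i=s])_{s\in\Sigma}$. Write $Y$ as the Gram matrix of vectors $v_{i,s}$. The unit vector $v_0=\sum_sv_{i,s}$ does not depend on $i$, and $\langle v_0,v_{i,s}\rangle=\mu_i(s)$. The covariances of the $\xi_i$ are therefore inner products of the projections of the $v_{i,s}$ onto $v_0^\perp$. So there is a single Gaussian family $(g_i)_{i\in N}$ with the same means and pairwise covariances.

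Let $\chi(y)=\min\{[y]_+,M\}$. We make three replacements.

- Replace $F_i$ by $\chi(F_i)$. By Lemma 2.6(i), $\|F_i-\chi(F_i)\|_m^m\le M^{m-m'}$.
- Inside $\chi$, replace $F_i$ by its part $P_i$ of degree at most $d$. Here $\|F_i-P_i\|_2\le(1-\theta)^d$.
- View $P_i$ as a polynomial in $R$ copies of $\xi_i$, and substitute copies of $g_i$. For each $e$, Lemma 2.6(ii) applies with $\Psi(y)=\prod_k\chi(y_k)$.

Put $y_i=\chi(P_i(g_i^1,\dots,g_i^R))$. Choosing $M$, then $d$, then $\tau$, we make $\mathbb E\prod_kF_{e_k}$ as close as we wish to $\mathbb Ey^e$ for every $e\in N^m$, uniformly in $R$. The random vector $y$ is nonnegative, so $\mathcal A_0y^m\le\lambda\sum_iy_i^m$. Taking expectations bounds the left side of the lemma by $\sum_i(\lambda-d_i)\|F_i\|_m^m+\varepsilon$. Finally, $\|F_i\|_m\le\|p_i\|_m$. □

We also need an analytic consequence of small-set expansion, in the spirit of [2, Theorem 2.4].

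**Lemma 4.3.** *Given $B\ge1$ and $\beta>0$, the following holds for all sufficiently small $\eta$ and all $\delta$. If $|V|\ge4/\delta$, $\Phi_G(\delta)\ge1-\eta$ and $0<\Delta\le B\delta$, then every $g:V\to\mathbb R_+$ satisfies*
$$\|Gg\|_m\le\beta\|g\|_m+\Delta^{1/m-1/2}\|g\|_2 .$$

*Proof.* Let $f\ge0$ have $\|f\|_2=1$ and support of volume at most $\delta$. For a random edge $(u,v)$, integration over level sets and the Cauchy–Schwarz inequality give
$$2(1-\eta)\le\mathbb E|f(u)^2-f(v)^2|\le2\sqrt{1-\langle f,Gf\rangle^2}.$$
So the restriction of $G$ to a set of volume at most $\delta$ has norm at most $\sqrt{2\eta}$. A set of volume at most $B'\delta$ splits into at most $4B'+1$ parts of volume at most $\delta/2$. Considering pairs of parts shows that the restriction to it has norm at most $(4B'+1)\sqrt{2\eta}$.

Let $S=\{g>\Delta^{-1/2}\|g\|_2\}$, so $\operatorname{vol}S\le\Delta$. For $\gamma>0$, the set $U=S\cup\{G1_S>\gamma\}$ has volume at most $B'\delta$, where $B'=(1+1/\gamma)B$. If $f$ is supported on $S$, then $(Gf)^2\le\gamma\,G(f^2)$ outside $U$. Thus
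$$\|Gf\|_2^2\le\big(\gamma+2\eta(4B'+1)^2\big)\|f\|_2^2 .$$
Take $\gamma=\beta^m/2$, and $\eta$ so small that the factor is at most $\beta^m$. Interpolation with $\|Gf\|_\infty\le\|f\|_\infty$ gives $\|G(g1_S)\|_m\le\beta\|g\|_m$. The definition of $S$ gives $\|g1_{V\setminus S}\|_m\le\Delta^{1/m-1/2}\|g\|_2$. □

**Theorem 4.4.** *Assume Hypothesis 2.7. Fix $\mathcal A_0$, $K\ge1$ and $\varepsilon>0$. No polynomial-time algorithm distinguishes the following cases for symmetric tensors $\mathcal A$ modelled on $\mathcal A_0$:*
$$\text{(a)}\ \ I_K(\mathcal A_0)\subseteq H(\mathcal A)\pm\varepsilon,\qquad\qquad\text{(b)}\ \ H(\mathcal A)\subseteq H(\mathcal A_0)\pm\varepsilon .$$

*Proof.* Fix a pseudo-distribution with positive rational probabilities and value $c$. For all sufficiently small $\eta$, we map a graph $G$ to a tensor $\mathcal A$ modelled on $\mathcal A_0$ such that
$$\Phi_G(\delta)\le\eta\ \Rightarrow\ c\in H(\mathcal A)\pm\varepsilon/2,\qquad\Phi_G(\delta)\ge1-\eta\ \Rightarrow\ \text{(b)}.$$
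This suffices. Apply the construction to values within $\varepsilon/2$ of the two endpoints of $I_K(\mathcal A_0)$, and take the direct sum. The interval $H$ of a direct sum is the convex hull of the intervals of its summands.

We may assume $|V|\ge4/\delta$. We may also assume $\delta\le2\eta$. Indeed, a random set of $\lfloor\delta|V|\rfloor$ vertices retains on average at least a $\delta/2$ fraction of its steps, so otherwise $\Phi_G(\delta)\ge1-\eta$ never occurs.

Let $\theta\le1/2$ be a small positive rational, and let $\eta\le\theta^2/2$. Put
$$R=\lceil\theta/\delta\rceil,\qquad R'=\lceil\theta R\rceil,\qquad L=R+R'.$$
Then $L\delta\le4\theta$ and $R/L\ge1-2\theta$. Let $\Omega_i=(V\times\Sigma)^L$, where $V$ is uniform and $\Sigma$ carries $\mu_i$.

To sample $\mathbb P_e$, draw independent uniform $v_l\in V$ and $h^l\sim\mu_e$ for $l\le R$. Then form each $\omega_k$, independently for $k=1,\dots,m$, as follows.

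1. For $l\le R$, pair a random neighbour of $v_l$ with $h^l_{e_k}$. With probability $\theta$, resample this second entry from $\mu_{e_k}$.
2. Append $R'$ fresh independent pairs from $V\times(\Sigma,\mu_{e_k})$.
3. Permute the $L$ pairs uniformly at random.

The marginals are correct, and $L$ is a constant. So Lemma 4.1 produces $\mathcal A$ in polynomial time.

**Case I: $\Phi_G(\delta)\le\eta$.** Let $S$ attain the minimum, and let $s=\operatorname{vol}S$. If exactly one pair of $\omega$ has its vertex in $S$, let $x_i(\omega)$ be the second entry of that pair. Otherwise let $x_i(\omega)=0$. With $\pi=Ls(1-s)^{L-1}$, we have $\|x_i\|_m^m=\pi\,\mathbb Eh_i^m$.

Consider the event that, for some $l\le R$, all $m$ chosen neighbours of $v_l$ lie in $S$, none of their second entries is resampled, and no other vertex in any $\omega_k$ lies in $S$. Its probability is at least
$$Rs(1-m\eta)(1-m\theta)(1-mLs)\ge(1-O_m(\theta))\pi .$$
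The event is independent of the $h^l$, and on it $\prod_kx_{e_k}(\omega_k)=(h^l)^e$. It is contained in the event, of probability $\pi$, that $\omega_1$ has exactly one vertex in $S$. The product lies in $[0,1]$ and vanishes outside this larger event. Hence
$$\Big|\mathbb E_{\mathbb P_e}\prod_kx_{e_k}(\omega_k)-\pi\,\mathbb E_{\mu_e}h^e\Big|=O_m(\theta)\pi .$$
For small $\theta$, this gives $|\Lambda(x)/\pi-c|\le\varepsilon/2$. Fix such a $\theta$.

**Case II: $\Phi_G(\delta)\ge1-\eta$.** Let the $x_i\ge0$ be arbitrary, and let $\bar x_i$ be the average of $x_i$ over permutations of the pairs. Given $v\in V^R$, let $u\in V^L$ consist of random neighbours of $v_1,\dots,v_R$, followed by $R'$ uniform vertices. For $h\in\Sigma^R$ put
$$p_i^v(h)=\mathbb E_{u,h'}\,\bar x_i(u,(h,h')),\qquad h'\sim\mu_i^{\otimes R'}.$$
The off-diagonal part of $\Lambda(x)$ is the mean over $v$ of the left side of Lemma 4.2 for the functions $p_i^v$. Also $\mathbb E_v\|p_i^v\|_m^m\le\|x_i\|_m^m$. That lemma, with $\varepsilon/2$, gives
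$$\Lambda(x)\le(\lambda+\varepsilon/2)\sum_i\|x_i\|_m^m+C\sum_i\Gamma_i,\qquad\Gamma_i=\sum_{l\le R}\mathbb E_v\|D_lTp_i^v\|_2^m.\tag{4.1}$$

We now bound $\Gamma_i$, dropping the index $i$. For $u\in V^L$ and $l\le L$, put
$$\gamma_l(u)=\|D_lT\bar x(u,\cdot)\|_2,\qquad\nu(u)=\|\bar x(u,\cdot)\|_2 .$$
By (2.1), $\sum_l\gamma_l^2\le\nu^2/\theta$. Moreover $\mathbb E\nu^m\le\|x\|_m^m$. For $y=(u_2,\dots,u_R)$, define $g_y(u_1)=\mathbb E[\gamma_1\mid u_1,y]$. Minkowski's inequality gives $\|D_1Tp^v\|_2\le\mathbb E[\gamma_1(u)\mid v]$. By symmetry and Jensen's inequality,
$$\Gamma\le R\,\mathbb E_y\|Gg_y\|_m^m.\tag{4.2}$$
The symmetry of $\bar x$ also gives
$$R\,\mathbb E_y\|g_y\|_m^m\le\mathbb E\sum_l\gamma_l^m\le\theta^{-m/2}\|x\|_m^m.\tag{4.3}$$

The fresh pairs supply a much stronger bound for the $2$-norm. Conditionally on $y$, the coordinates $1,R+1,\dots,L$ are still exchangeable. Therefore
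$$\|g_y\|_2^2\le\mathbb E[\gamma_1^2\mid y]\le\frac{\mathbb E[\nu^2\mid y]}{\theta(R'+1)},\qquad\mathbb E_y\|g_y\|_2^m\le(\theta^2R)^{-m/2}\|x\|_m^m.\tag{4.4}$$

Let $M\ge1$, and apply Lemma 4.3 with $\Delta=M/R$ and $B=M/\theta$. Combining (4.2)–(4.4), we find that the powers of $R$ cancel:
$$\Gamma^{1/m}\le\big(\beta\theta^{-1/2}+M^{1/m-1/2}\theta^{-1}\big)\|x\|_m .$$
Since $m>2$ and $C$ is independent of $R$, we can choose $M$ and $\beta$, and then $\eta$, so that $C\Gamma_i\le(\varepsilon/2)\|x_i\|_m^m$. Now (4.1) gives $\max H(\mathcal A)\le\max H(\mathcal A_0)+\varepsilon$. The same argument for $-\mathcal A_0$ and $-\Lambda$ bounds the left endpoint. This proves (b). □

Let $\mathcal Z\in\mathbb R^{[m,m]}$ have entry $m$ at $e^+=(1,2,3,\dots,m)$, entry $-m$ at $e^-=(2,1,3,\dots,m)$, and no other nonzero entries. Its form vanishes identically, and $\bar r_i(\mathcal Z)_\pm=1$. So the tensors modelled on $\mathcal Z$ are the symmetric tensors with zero diagonal and all $r_i(\mathcal A)_\pm\le1$.

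The next theorem does not use Hypothesis 2.7. Its proof runs Håstad's test [8] on an expanding graph.

**Theorem 4.5.** *For every $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish $\max\sigma(\mathcal A)\ge\frac12-\varepsilon$ from $\rho(\mathcal A)\le\varepsilon$ for tensors modelled on $\mathcal Z$.*

*Proof.* A projection game consists of a distribution on edges $(u,v)\in U\times V$ with uniform marginals, label sets $\mathcal L_U,\mathcal L_V$, and maps $\pi_{uv}:\mathcal L_V\to\mathcal L_U$. A labelling satisfies an edge if $\pi_{uv}$ sends the label of $v$ to that of $u$. For fixed label sets and some $\gamma>0$, it is NP-hard to distinguish value $1$ from value at most $1-\gamma$ [5].

Replace $U$ by $B$ copies of itself. The first copy keeps the original edges. The others are joined uniformly to $V$ by edges with one fixed constant projection. The gap becomes $1$ versus $1-\gamma/B$. The averaging operator of the new graph has norm at most $B^{-1/2}$ on mean-zero functions.

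Parallel repetition [20] preserves this norm bound and makes the gap $1$ versus $\zeta$, for any fixed $\zeta>0$. By interpolation, nonnegative functions $a$ on $U$ and $b$ on $V$ in the resulting game satisfy
$$\mathbb E\,a(u)b(v)\le\|a\|_1\|b\|_1+2B^{-1/m}\|a\|_m\|b\|_{m/(m-1)}.\tag{4.5}$$

Let $\Omega_1=U\times\{\pm1\}^{\mathcal L_U}$ and $\Omega_k=V\times\{\pm1\}^{\mathcal L_V}$ for $k\ge2$. Split $\{2,\dots,m\}$ into two nonempty groups, each of size at most $m/2$. Fix a rational $\theta\in(0,\varepsilon]$. Draw an edge $(u,v)$ and uniform sign vectors $w$ on $\mathcal L_U$ and $y$ on $\mathcal L_V$. Form the entrywise product $z=\pm y\cdot(w\circ\pi_{uv})$, and flip each entry independently with probability $\theta$. Give $(u,w)$ to index $1$, $(v,y)$ to the first group and $(v,z)$ to the second. Use the two signs as the couplings for $e^\pm$ in Lemma 4.1. Then
$$\Lambda(x)=m(\mathbb E_+-\mathbb E_-)\,f_u(w)g_v(y)h_v(z),$$
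where $f=x_1$, and $g,h$ are the products of the $x_k$ over the two groups.

**Case I: the game has value $1$.** Let $x_k$ be the indicator that the sign at the correct label is $+1$. The two expectations are $(1-\theta)/4$ and $\theta/4$, and $\sum_k\|x_k\|_m^m=m/2$. Hence $\frac12-\theta\in H(\mathcal A)$.

**Case II: the value is at most $\zeta$.** By the arithmetic-geometric mean inequality, it suffices to prove $|\Lambda(x)|\le m\varepsilon$ when every $\|x_k\|_m=1$. Put $a(u)=\|f_u\|_2$ and $b(v)=\|g_v\|_2\|h_v\|_2$. The bound on the group sizes and Hölder's inequality give $\|a\|_m\le1$ and $\|b\|_{m/(m-1)}\le1$.

For $P\subseteq\mathcal L_V$, let $P'$ be the set of labels with an odd number of $\pi_{uv}$-preimages in $P$. Fourier expansion gives
$$\Lambda(x)=2m\,\mathbb E\sum_{|P|\text{ odd}}(1-2\theta)^{|P|}\hat f_u(P')\hat g_v(P)\hat h_v(P).$$
By the Cauchy–Schwarz inequality, $|\Lambda(x)|\le2m\,\mathbb E[ab\psi]$, where
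$$\psi^2=\sum_{|P|\text{ odd}}(1-2\theta)^{2|P|}\frac{\hat f_u(P')^2}{\|f_u\|_2^2}\,\frac{\hat g_v(P)^2}{\|g_v\|_2^2}\le1,$$
and $\psi=0$ if a denominator vanishes.

Let each vertex choose a set with probability proportional to its squared Fourier coefficient in $f_u$ or $g_v$, and then a random label in that set. Use an arbitrary label when this is undefined. If $|P|$ is odd, then $P'\ne\emptyset$, and the choices $P',P$ satisfy the edge with probability at least $1/|P|\ge4\theta(1-2\theta)^{2|P|}$. Thus $\mathbb E\psi^2\le\zeta/(4\theta)$.

For $M\ge1$, apply (4.5) to the parts where $a>M$ or $b>M$. This gives
$$\mathbb E[ab\psi]\le M^2\sqrt{\zeta/(4\theta)}+2M^{-1/(m-1)}+4B^{-1/m}.$$
Choose $M$ and $B$, and then $\zeta$, to make the right side at most $\varepsilon/2$. □

We measure an inclusion rule $J$ in two ways. It has *radius factor* $\kappa\ge0$ if, for some constant $C$ and all symmetric $\mathcal A$,
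$$J(\mathcal A)\subseteq H(\mathcal A)\pm(\kappa\,r(\mathcal A)+C\rho(\mathcal A)).$$
Its *profile* $U_J(s)$ is the supremum of $|\lambda|$ over $\lambda\in J(\mathcal A)$ and all symmetric $\mathcal A$ with zero diagonal, $r(\mathcal A)\le1$ and $\rho(\mathcal A)\le s$.

**Corollary 4.6.** (i) *The rule $J_\varepsilon$ has radius factor $\kappa_m+\varepsilon$.*

(ii) *Unless $\mathrm P=\mathrm{NP}$, no inclusion rule has radius factor below $1/4$.*

(iii) *Under Hypothesis 2.7, no inclusion rule has radius factor below $\kappa_m$. Moreover, every inclusion rule $J$ satisfies*
$$U_{J_\varepsilon}(s)\le U_J(s+\varepsilon)+2\varepsilon\qquad\text{for all }s\ge0.$$

*Proof.* Part (i) follows from Theorems 3.2 and 3.3.

Let $\mathcal A$ be modelled on $\mathcal Z$, with $\rho(\mathcal A)\le\varepsilon$. A rule with radius factor $\kappa$ has $\max J(\mathcal A)\le2\kappa+(C+1)\varepsilon$. With Theorem 4.5, this proves (ii). By Theorem 4.4, it also proves the first claim of (iii) once we show $2\kappa_m\in I_1(\mathcal Z)$.

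Put $p=1/(m(m-1))$, and define two distributions on $\{0,1\}^m$:

- $\mu_+$ gives mass $(m-2)p$ to the all-ones vector and mass $p$ to each unit vector.
- $\mu_-$ gives mass $p$ to each vector with exactly one zero.

Both put their remaining mass at $0$. Up to the mass at $0$, this is the three-out-of-$m$ visual secret sharing scheme of Naor and Shamir [16]. Under both distributions, $\Pr[h_i=1]=1/m$ and $\Pr[h_i=h_j=1]=(m-2)p$ for $i\ne j$. Assign $\mu_-$ to $e^-$ and the marginals of $\mu_+$ to all other tuples. This is a pseudo-distribution with value $m(m-2)p=2\kappa_m$.

For the last claim, let $\mathcal A_0$ be any tensor admitted in the definition of $U_{J_\varepsilon}(s)$. Let $c$ be the largest modulus in $I_K(\mathcal A_0)$, with $K$ as in Theorem 3.2(iii). If $U_J(s+\varepsilon)<c-\varepsilon$, then $J$ distinguishes the cases of Theorem 4.4. So $c\le U_J(s+\varepsilon)+\varepsilon$, while $J_\varepsilon(\mathcal A_0)\subseteq[-c-\varepsilon,c+\varepsilon]$. □

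The sets of [24] also apply to nonsymmetric tensors. In that setting, the plain row-sum bound is already optimal in the worst case.

**Theorem 4.7.** *Fix $\varepsilon\in(0,1)$. For tensors with zero diagonal and $r(\mathcal A)\le1$, not necessarily symmetric, it is NP-hard to distinguish the following cases:*

(a) *$\sigma(\mathcal A)$ contains a number at least $1-\varepsilon$;*

(b) *$\sigma(\mathcal A)\cup\sigma(-\mathcal A)\subseteq\{0\}$.*

*Proof.* It suffices to construct a matrix $A$. The tensor with entries $a_{ij\cdots j}=A_{ij}$ and zeros elsewhere has the same Pareto eigenvalues, by the substitution $x\mapsto x^{[m-1]}$.

Take a graph on $\nu$ vertices with adjacency matrix $W$, and an integer $1\le k\le\nu$. Put $B=\mathbf 1\mathbf 1^\top-k(I+W)$ and $L=2+\lceil\varepsilon^{-1}\log(k\nu)\rceil$. Define
$$A(x^1,\dots,x^L)=\big(Bx^L/(k\nu),\ x^1,\dots,x^{L-1}\big).$$

**Case I: there is an independent set of size $k+1$.** Its indicator shows that the maximum $\mu$ of $y^\top By$ over nonnegative Euclidean unit vectors is at least $1$. A maximizer satisfies $0\le y\perp\mu y-By\ge0$. Then $\lambda=(\mu/(k\nu))^{1/L}\ge1-\varepsilon$ and $x^j=\lambda^{L-j}y$ form a Pareto eigenpair of $A$.

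**Case II: there is no such set.** By the Motzkin–Straus theorem [15], $y^\top By\le0$ for all $y\ge0$. Suppose that $0\ne x\ge0$ and that $Ax=\lambda x$ on the support of $x$.

If $\lambda>0$, the supports of $x^1,\dots,x^L$ decrease, and $Bx^L$ is positive on the nonempty support of $x^1$. Then $x^L\ne0$ and $(x^L)^\top Bx^L>0$, a contradiction. If $\lambda<0$, the last $L-1$ blocks force $x^2=\dots=x^L=0$, and the first block then forces $x^1=0$. Hence $\lambda=0$. □

## 5 Checking Strict Copositivity

A tensor is strictly copositive if $\min H(\mathcal A)>0$. It is then also strictly semi-positive, meaning that each nonzero $x\ge0$ has an index with $x_i(\mathcal Ax^{m-1})_i>0$.

For symmetric $\mathcal A$, the inequality $\min J_\varepsilon(\mathcal A)>0$ certifies both properties. The tests in [24, Theorems 4.2 and 4.3] work by proving that $\mathcal D-[\mathcal A^\circ]_-$ is strictly copositive. By Theorem 3.2(ii), our test succeeds for small $\varepsilon$ whenever that is true, and it needs no choice of $S$.

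Lemma 2.4 also gives a cheaper test that involves a single $n\times n$ matrix.

**Theorem 5.1.** *Let $\mathcal A$ be symmetric, and put $W_{ij}=\sum_{e\in E,\ e_1=i,\ e_2=j}a_e$. If*
$$W+\operatorname{diag}\Big(d_i-\frac{m-2}{m-1}\,r_i(\mathcal A)_+\Big)$$
*is positive definite, then $\mathcal A$ is strictly copositive and strictly semi-positive.*

*Proof.* Let $x\ge0$, and apply Lemma 2.4 with $y_k=x_{e_k}^m$. Use its lower bound when $a_e>0$ and its upper bound when $a_e<0$. Summing over $E$ shows that $\mathcal Ax^m$ is at least the quadratic form of the displayed matrix at $x^{[m/2]}$. □

**Example 5.2.** Let $\mathcal I$ be the unit tensor, and consider $t\mathcal I+\mathcal A$ with $\mathcal A$ from Example 1.1. Every test that discards the positive off-diagonal entries requires $t>4$. Here $W=0$, so Theorem 5.1 applies for $t>2$. This is the exact range of strict copositivity.

For $0<s<t$, let $\mathscr C(t,s)$ be the class of symmetric tensors with all $d_i=t$, all $r_i(\mathcal A)_\pm\le1$, and $\rho(\mathcal A)\le s$. Its members are strictly copositive, but the row-sum bounds alone certify this only for $t>1$. Call a test *sound* if it accepts only strictly copositive tensors.

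**Theorem 5.3.** (i) *If $t>\frac{m-2}{m-1}+C_ms$, then a sound polynomial-time test accepts all of $\mathscr C(t,s)$.*

(ii) *Let $t<\frac{m-2}{m-1}$ be rational. Under Hypothesis 2.7, no sound polynomial-time test accepts all of $\mathscr C(t,s)$, however small $s>0$ is. For $t<1/2$, it is enough to assume $\mathrm P\ne\mathrm{NP}$.*

*Proof.* (i) On this class, Theorems 3.2 and 3.3 give $\min J_\varepsilon(\mathcal A)\ge t-2\kappa_m-C_ms-2\varepsilon$. This is positive for small $\varepsilon$.

(ii) Use Theorem 4.4 with $2\kappa_m\in I_1(\mathcal Z)$, or Theorem 4.5 when $t<1/2$, and take $\varepsilon$ small. For tensors $\mathcal A$ modelled on $\mathcal Z$, one cannot then distinguish $\max H(\mathcal A)>t$ from $\rho(\mathcal A)\le s$ in polynomial time. In the first case $t\mathcal I-\mathcal A$ is not copositive. In the second it belongs to $\mathscr C(t,s)$. □

## 6 Conclusion

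For symmetric tensors with strong cancellation, the radius $\max_i\max\{r_i(\mathcal A)_+,r_i(\mathcal A)_-\}$ can be multiplied in polynomial time by a factor arbitrarily close to $(m-2)/(m-1)$. This factor is optimal for $m=3$ unless $\mathrm P=\mathrm{NP}$, and for every $m\ge3$ under Hypothesis 2.7. Under that hypothesis, the same interval has an optimal worst-case profile at every level of cancellation, up to arbitrarily small errors.

For $m\ge4$, assuming only $\mathrm P\ne\mathrm{NP}$, our results place the best radius factor between $1/4$ and $\kappa_m$. Closing this gap and reducing the constant $C_m$ remain open.
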